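# The Price of Cartel-Proof Customer Sharing in Economic Networks with Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an economic network, a seller reaches distant customers only if intermediaries pass on the news of her sale. The customer sharing mechanism (CSM) ensures that no intermediary gains by withholding the news, but someone else may pay her to withhold it. We determine what it costs to prevent this. We consider one commodity, public transaction costs, disjoint customer groups and values in $[0,1]$. A cartel consists of intermediaries and some of their customers, and it may hide links, lower bids and make side payments. On networks with at most $m$ links to intermediaries, where $m$ is known, the optimal worst-case subsidy of an efficient, truthful and individually rational auction that resists all cartels with up to $k\ge2$ intermediaries is $\Theta(\min\{m,\,km/\log m\})$. The lower bound holds already on trees without costs. The upper bound allows arbitrary costs and rests on a new anti-isolation lemma for weighted networks. No subsidy is needed for $k=1$, or for connected cartels on trees, where CSM is the revenue-optimal solution and is unique in utilities.

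## 1 Introduction

Dealers, brokers and platforms each know customers whom a seller cannot contact herself. Li, Hao, Zhao and Zhou [2018] modelled such a market as an economic network and designed the customer sharing mechanism (CSM). It allocates a commodity efficiently and without a deficit, and it makes sharing the sale information a dominant strategy for every intermediary.

This guarantee concerns an intermediary who acts alone. An intermediary off the winning chain earns nothing from CSM, even if she brings in the buyer who sets the price. The winner and her dealer would gladly pay her to stay silent. The seller could answer by rewarding sharing more generously. However, a new reward can itself be worth a bribe, because its recipient may be able to raise it by having somebody else hide a link. It is therefore unclear how much money is needed to make sharing robust.

In this paper we answer this question up to constant factors. We assume that values lie in $[0,1]$, that customer groups are disjoint, and that a bound $m$ on the number of links to intermediaries is known. Cartels suppress competition by hiding links and lowering bids. The table gives the least worst-case subsidy of an efficient, individually rational and incentive compatible mechanism that resists each kind of cartel.

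| Intermediaries in a cartel | Trees | All networks |
|---|---|---|
| one | $0$ | $0$ |
| any connected set | $0$, by CSM | $\Theta(m)$ |
| any set of at most $k$, for $k\ge2$ | $\Theta(\min\{m,km/\log m\})$ | $\Theta(\min\{m,km/\log m\})$ |

Paying every intermediary the whole second price stops all cartels, at a subsidy below $m$. Against pairs of intermediaries, one can save a logarithmic factor over this rule on every network, and one cannot save more even on trees. The lower bounds also cover randomized and approximately efficient mechanisms.

Diffusion auctions were introduced by Li et al. [2017]. Li, Hao and Zhao [2022] extended the intermediary model to several units, and noted that constant rewards already satisfy the individual incentive constraints. In ordinary auctions, resisting arbitrary joint misreports with side payments is incompatible with efficiency [Green and Laffont, 1979; Schummer, 2000; Goldberg and Hartline, 2005]. Chen and Micali [2012] recover efficiency by letting disjoint coalitions declare themselves. The closest work is by Jeong and Lee [2024], whose referral auction prevents joint gains by a bidder and the bidders he refers. Our result on trees has the same spirit, but covers every connected cartel. Zhang et al. [2026] study connected cartels of buyers with equal values. To our knowledge, the subsidy needed against cartels in arbitrary positions has not been studied.

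Our upper bound is inspired by Marx's anti-isolation lemma (see [Pilipczuk and Wahlström, 2018]). That lemma bounds how many terminals can each be made the only reachable one by deleting a few arcs. Transaction costs call for a version about path lengths, which we prove by a different method. For a single deletion, a related weighted problem was solved by Baswana et al. [2020].

Section 2 sets up the model and Section 3 treats the cases that need no subsidy. Section 4 presents the isolation reward mechanism, Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2 The Model

A seller $s$ has one commodity. The other agents are *intermediaries* and *buyers*. The seller and the intermediaries have directed links to other agents, and an intermediary's links are her private information. Intermediary $i$ has a public cost $c_i\ge0$, which she incurs if the commodity passes through her. Buyer $j$ has a private value $b_j\in[0,1]$ and no outgoing links. She has exactly one incoming link, from her *owner*, whose *customer* she is.

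A *profile* $t$ consists of the part of the network reachable from $s$, together with its costs and values. Its *size* is the number of links that enter intermediaries, so it has at most that many intermediaries. It is a *tree* if every agent other than $s$ has exactly one incoming link. For a set $E$ of links, $t-E$ is the profile obtained by deleting $E$ and discarding whatever becomes unreachable.

A *trading chain* is a path from $s$ to a buyer, and its cost is the total cost of its intermediaries. The *net value* $w_j$ is $b_j$ minus the cost of a cheapest chain to $j$. We use the following notation, adding the profile as an argument when needed.

- $W_1\ge W_2$ are the two largest entries in the list of net values padded with two zeros. Thus $W_1$ is the optimal welfare.
- $W_{-i}$ is the optimal welfare after agent $i$ is deleted.
- For an intermediary or the seller, $\beta_i$ is the maximum of $0$ and her customers' net values. It is $0$ if $i$ is absent.
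- At a price $p>0$, buyer $j$ is *active* if $w_j>p$. The set of *holders* is $H_p=\{i:\beta_i>p\}$.

We write $x^+=\max\{x,0\}$, and $\log$ has base 2. A set as a subscript denotes a sum over that set.

A mechanism maps each reported profile to at most one trading chain and to payments, possibly at random. Utilities are quasilinear and are taken in expectation. Let $u_i(t)$ be the utility of $i$ when $t$ is true and reported, with $u_i(t)=0$ for absent agents. The seller's revenue is the welfare minus $\sum_iu_i(t)$.

**Definition 1.** A mechanism is *individually rational* (IR) if $u_i(t)\ge0$ always. It is *incentive compatible* (IC) if no buyer gains by changing her bid and no intermediary gains by hiding links. It is *$\rho$-efficient*, for $0<\rho\le1$, if its expected welfare is always at least $\rho W_1$, and *efficient* if $\rho=1$. Its *subsidy* is the least $D\ge0$ such that its expected revenue is at least $-D$ on every profile.

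**Definition 2.** A *cartel* $K$ consists of a nonempty set $C$ of intermediaries and any subset of their customers. It is a *$k$-cartel* if $|C|\le k$. It is *connected* if the links within $C$, ignoring directions, connect $C$. A *suppression* by $K$ is a profile obtained by deleting links that leave $C$ and lowering bids of buyers in $K$.

**Definition 3.** A mechanism *resists* a family of cartels if, at every profile, no cartel in the family can raise the sum of its members' true utilities by reporting a suppression.

Since this is required at every profile, it holds whatever the outsiders report. Mechanisms are defined on all profiles of size at most $m$, or on all trees of size at most $m$. Both domains are closed under suppression.

Cartels must be barred from overbidding, since otherwise no efficient IC mechanism resists them at any subsidy. To see this, take one costless intermediary $i$ with customers $1$ and $2$. Apply the envelope theorem to buyer $1$ and to the cartel $\{i,1\}$. Both $u_1$ and $u_1+u_i$ equal $(b_1-b_2)^+$ plus a function of $b_2$. Together with the symmetric statement, this makes $u_i$ constant. The cartel $\{i,1,2\}$ forces $u_i+u_1+u_2-\max\{b_1,b_2\}$ to be constant. Then $\min\{b_1,b_2\}$ would be a function of $b_1$ plus a function of $b_2$, which is false.

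The next lemma states what a cartel can secure for itself.

**Lemma 1.** *Let an IR mechanism resist a cartel $K$, or let it be IC and let $K$ be a single buyer. Suppose that $K$ can delete links (possibly none) so that a member $j$ has net value $w$ and all other buyers have net value at most $z$, where $0\le z<w$. If the mechanism is efficient, then $u_K(t)\ge w-z$. If it is $\rho$-efficient and $z=0$, then $u_K(t)\ge\rho w$.*

*Proof.* Let $K$ delete those links and let $j$ lower her bid by $w-z-\varepsilon$. She wins with probability $1$ in the first case and at least $\rho$ in the second. By IR, all members have nonnegative utility at the reported values. The true utility of $j$ is higher by $w-z-\varepsilon$ times her winning probability. Let $\varepsilon\to0$. ∎

## 3 Customer Sharing without a Subsidy

All our mechanisms run a second-price auction on net values. They differ in the *fee* $f_i(t)\ge0$ and the *rate* $y_i(t,p)\ge0$ given to each intermediary. Both are zero for absent intermediaries, and fees are nondecreasing in the bids.

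> **Rate Mechanism**
>
> - **Allocation policy:** If $W_1>0$, sell to a buyer of largest net value along a cheapest chain.
> - **Payment policy:** The winner pays $W_2$ plus the cost of the chain, and the intermediaries on the chain are reimbursed. In addition, every intermediary $i$ receives the reward
> $$f_i(t)+\int_0^{W_2}y_i(t,p)\,dp.$$

A rate mechanism is efficient, IR and truthful for buyers. Its revenue is $W_2$ minus the rewards. If it resists $1$-cartels, then it is IC.

**Lemma 2.** *A rate mechanism resists a family of cartels if the following two conditions hold.*

*(R1) $y_i(t,p)\ge1$ whenever intermediary $i$ is the only holder at price $p$.*

*(R2) For every profile $t$, every cartel in the family, with intermediaries $C$, and each of its suppressions $t'$,*
$$\int_0^1\big(y_C(t',p)-y_C(t,p)\big)^+dp\le\tfrac12\big(f_C(t)-f_C(t')\big).$$

*Proof.* Define $g(p)$ at the true profile $t$. It is $y_C(t,p)$ if at least two buyers are active, $1$ if exactly one buyer is active and she is a member, and $0$ otherwise. The cartel's truthful utility is $f_C(t)+\int_0^1g$.

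Consider a suppression $t'$ and put $z=W_2(t')$. Suppression does not raise net values, so $g(p)=y_C(t,p)$ for $p<z$. By (R2),
$$\int_0^zy_C(t',p)\,dp\le\int_0^zg+\tfrac12\big(f_C(t)-f_C(t')\big).$$
If no member wins under $t'$, this proves the claim.

Suppose that a member $j$ wins. Let $t''$ be $t'$ with her true bid restored, and put $w=w_j(t'')$. Her true utility under $t'$ is $w-z$. For $z<p<w$, she is the only active buyer of $t''$, so $y_C(t'',p)\ge1$ by (R1). She is also active in $t$, so $g(p)$ equals $1$ or $y_C(t,p)$. In both cases
$$1\le g(p)+\big(y_C(t'',p)-y_C(t,p)\big)^+.$$
Now $t''$ is also a suppression of $t$, and $f_C(t'')\ge f_C(t')$. Hence (R2) gives
$$w-z\le\int_z^wg+\tfrac12\big(f_C(t)-f_C(t')\big).$$
Adding the two bounds to the fee $f_C(t')$ completes the proof. ∎

For example, the *flat mechanism* has no fees and gives every intermediary in the profile rate $1$. It resists all cartels, and its subsidy is less than $m$.

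CSM on a tree is also a rate mechanism. If the winning chain is $(l_1,\dots,l_q)$, with $l_q$ the winner, CSM gives intermediary $l_a$ the reward $W_{-l_{a+1}}-W_{-l_a}$ and leaves the seller $W_{-l_1}$. For $p<W_2$, the lowest common ancestor of the holders is $l_a$ exactly when $W_{-l_a}\le p<W_{-l_{a+1}}$. So CSM has no fees, and it gives rate $1$ to the lowest common ancestor of $H_p$ and rate $0$ to everyone else.

**Theorem 1.** *On trees, CSM resists connected cartels. Every efficient, IR and IC mechanism that does so has at most the revenue of CSM at every profile. Where the revenues are equal, every agent has the same utility as in CSM.*

*Proof.* Condition (R1) is clear. A connected set $C$ has a top member $r$, and its suppressions affect only the subtree of $r$. Suppose that the lowest common ancestor $v$ of $H_p(t')$ lies in $C$. Then $H_p(t')$ lies in the subtree of $r$, and hence so does $H_p(t)\supseteq H_p(t')$. The lowest common ancestor of $H_p(t)$ is therefore on the path from $r$ to $v$, which lies in $C$. This proves (R2).

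Now take any mechanism as in the statement. The case $W_1=0$ follows from IR. Otherwise let $K_a$ be the set of agents in the subtree of $l_a$. This set can hide all its buyers except the winner, so Lemma 1 and IR give
$$u_{K_a}\ge W_1-W_{-l_a}.\tag{1}$$
For $a=1$, this bounds the revenue by $W_{-l_1}$.

Suppose that equality holds, so that the utilities sum to $W_1-W_{-l_1}$. The winning chain alone can secure this amount, so all other agents get zero. For $a\ge2$, the connected cartel $K_1\setminus K_a$ can hide all buyers of $K_1$ except its own best one, and so it secures $W_{-l_a}-W_{-l_1}$. Hence (1) is tight for every $a$. Taking differences gives the utilities of CSM. ∎

Cartels with one intermediary need no subsidy on any network. The *owner mechanism* has no fees, and it sets $y_i=1$ if $W_{-i}\le p<\beta_i$ and $y_i=0$ otherwise.

**Theorem 2.** *On every network, the owner mechanism resists $1$-cartels and earns at least the Vickrey revenue from the seller's own customers. At every profile, it has the highest revenue among efficient, IR and IC mechanisms that resist $1$-cartels.*

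*Proof.* If $i$ is the only holder, then $W_{-i}\le p<\beta_i$, which gives (R1). A suppression by $i$ and her customers leaves $W_{-i}$ unchanged and cannot raise $\beta_i$, which gives (R2).

Suppose that distinct $i$ and $h$ both have rate $1$ at price $p$. Since $W_{-h}\le p$, a cheapest chain to an active customer of $i$ passes through $h$ before $i$. Its initial part is a cheapest route to $h$ and avoids $i$. Thus $W_{-i}\ge\beta_h>p$, a contradiction. So the rates sum to at most $1$ at each price, and they vanish for $p<\beta_s$. The revenue is therefore at least $\min\{W_2,\beta_s\}$, which is at least the stated Vickrey revenue.

For optimality, note that $i$ can delete all her links except the one to her best customer. By Lemma 1 and IR, any competing mechanism gives $i$ and her customers at least $(\beta_i-W_{-i})^+$ in total. It also gives each customer of $s$ at least her second-price utility. The owner mechanism pays $i$ the reward $(\min\{W_2,\beta_i\}-W_{-i})^+$ and leaves the winner $W_1-W_2$, so it meets all these bounds with equality. ∎

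Two intermediaries who are not adjacent already force a deficit. Consider two costless branches $s\to e\to o$ and $s\to e'\to o'$, where $o$ and $o'$ each have one customer of value $1$. The cartel of $e'$, $o$ and $o$'s customer secures utility $1$, and so does its mirror image. These cartels are disjoint, while the welfare is only $1$.

## 4 Isolation Reward Mechanism

The flat mechanism is expensive because it gives everyone the full rate. The mechanism of this section gives a high rate only to intermediaries who are close to having the market to themselves. A small fee per link compensates those who could bring them closer.

Assume $m\ge2^{136}$ and let $d=\lfloor(\log m)/136\rfloor$. For smaller $m$, the flat mechanism meets the asymptotic bound.

**Definition 4.** The *isolation cost* of intermediary $i$ is
$$\kappa_i(t)=\min_E\Big\{|E|+\sum_{h\ne i}\big(\beta_h(t-E)-\beta_i(t-E)+\tfrac1d\big)^+\Big\}.$$
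Here $E$ ranges over the sets of links to intermediaries with $\beta_i(t-E)\ge1/d$, and $h$ ranges over the seller and the other intermediaries. If there is no such $E$, then $\kappa_i(t)=\infty$.

Thus $\kappa_i$ counts the link deletions and the total bid reduction that would give $i$ a lead of $1/d$. Let $\deg_i$ be the number of links from $i$ to intermediaries. Let $\bar b_i$ be the highest bid among her customers, or $0$ if she has none.

> **Isolation Reward Mechanism (IRM)**
>
> - **Allocation policy:** As in the rate mechanism.
> - **Payment policy:** As in the rate mechanism, with
> $$f_i=\frac{4k}{d}\,(\deg_i+\bar b_i),\qquad y_i(t,p)=\max\{\lambda_i(t),\theta_i(t,p)\},$$
> where
> $$\lambda_i=\min\Big\{1,\Big(2-\frac{\kappa_i}{d}\Big)^+\Big\},\qquad \theta_i=\mathbf 1[i\in H_p]\Big(1-\frac{|H_p|-1}{d}\Big)^+.$$

**Theorem 3.** *IRM is efficient, IR and IC, and it resists $k$-cartels.*

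*Proof.* We apply Lemma 2. Condition (R1) holds because $\theta_i=1$ for a sole holder.

For (R2), consider a suppression $t'$ by a cartel with intermediaries $C$. Let $F$ be the set of links from $C$ to intermediaries that occur in $t$ but not in $t'$. Let $x=\sum_{h\in C}(\bar b_h(t)-\bar b_h(t'))$, where $\bar b_h=0$ for absent $h$. The cartel's fees fall by exactly $(4k/d)(|F|+x)$.

The profiles $t-F$ and $t'$ have the same intermediaries and the same links to intermediaries. Fix $i\in C$. We bound the integral of the positive part of the change in $y_i$ in two steps.

*From $t$ to $t-F$.* Assume $F\ne\emptyset$. We have $\kappa_i(t)\le\kappa_i(t-F)+|F|$, so $\lambda_i$ rises by at most $|F|/d$. The prices with $\theta_i(t-F,p)>0$ form an interval, possibly empty, with right endpoint $\beta_i(t-F)$.

- If this interval is shorter than $1/d$, the integral is at most $|F|/d+1/d\le2|F|/d$.
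- Otherwise, in $t-F$ we have $\beta_i\ge1/d$, and at most $d-1$ others have $\beta_h>\beta_i-1/d$. Taking $E=\emptyset$ gives $\kappa_i(t-F)\le d-1$, so $\lambda_i(t-F)=1$. Then $y_i(t,p)\ge1-|F|/d$ for all $p$, and the integral is at most $|F|/d$.

*From $t-F$ to $t'$.* For any fixed $E$, the numbers $\beta_h$ computed after deleting $E$ do not rise, and they fall by at most $x$ in total. Hence $\kappa_i(t-F)\le\kappa_i(t')+x$, and $\lambda_i$ rises by at most $x/d$. At price $p$, the term $\theta_i$ rises by at most $|H_p(t-F)\setminus H_p(t')|/d$, which integrates to at most $x/d$. So this step contributes at most $2x/d$.

Summing over $i\in C$ bounds the left side of (R2) by $(2k/d)(|F|+x)$, which is half the lost fees. ∎

To bound the subsidy, we must show that few intermediaries have a small isolation cost. The difficulty is that a rival can be weakened without being disconnected, by making her chains more expensive. In the next lemma, a *time* records how much cost a path has wasted so far.

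**Lemma 3 (anti-isolation with times).** *Let $P_1,\dots,P_N$ be directed paths with a common first arc, such that the last arc of each lies on none of the others. Let the arcs $a$ of $P_j$ have times $\tau_j(a)\in\{0,\dots,T\}$, which start at $0$ and are nondecreasing along $P_j$. Let $S_1,\dots,S_N$ be sets of at most $r$ arcs each, with the following property.*

*If $a$ lies on $P_i$ and $P_j$ (possibly $i=j$), $a$ is not the last arc of $P_j$, and $\tau_i(a)\le\tau_j(a)$, then $S_i$ contains an arc of $P_j$ after $a$.*

*Then $N\le4^{T+15r}$.*

*Proof.* We label the arcs of each path, use the labels to build weighted triples, and then bound their total weight from both sides.

*Labels.* We define labels $\ell_j(a)$ in rounds $\ell=0,1,\dots$, treating unassigned labels as $\infty$. Put
$$\Pi_\ell(a,\tau)=\frac1N\sum_{h:\ a\in P_h,\ \tau_h(a)\le\tau}4^{\tau_h(a)}\,2^{\ell+\min\{\ell,\ell_h(a)\}}.$$
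In round $\ell$, an unlabelled arc $a$ of $P_j$ gets label $\ell$ if $\Pi_\ell(u,\tau_j(u))\ge1$ for $u=a$ or for some later arc $u$ of $P_j$. Assigning labels of value $\ell$ or more does not change $\Pi_\ell$, so this is well defined. Every arc is eventually labelled, because the term $h=j$ grows without bound.

Labels are nondecreasing along each path, and the first arc has label $0$. The last arc lies on one path only, so its label is at least $\log_4N-T$. By construction,
$$\Pi_\ell(a,\tau_j(a))<1\quad\text{for }0\le\ell<\ell_j(a).\tag{2}$$
Since $\Pi_\ell\le\Pi_{\ell+1}\le4\Pi_\ell$, it follows that
$$\Pi_{\ell_j(a)}(a,\tau_j(a))<4\quad\text{if }\ell_j(a)\ge1.\tag{3}$$

*Triples.* Fix $j$ and an integer $\ell\ge0$ smaller than the label of the last arc of $P_j$. Let $a$ be the last arc of $P_j$ with label at most $\ell$. The arc that caused $a$ to be labelled has label at most $\ell$, so it is $a$ itself. Hence $\Pi_\ell(a,\tau_j(a))\ge1$.

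Consider the indices $h$ in this sum with $\ell_h(a)\ge\ell+2$. If there are any, apply (2) at level $\ell+1$ to one with the largest time $\tau_h(a)$. Their terms at level $\ell+1$ sum to less than $1$, so their terms at level $\ell$ sum to less than $1/4$.

For every other index $i$ in the sum, create a triple $(i,j,\ell)$ of weight $4^{\tau_i(a)}2^{\ell+\ell_i(a)}/N$. This weight is at least the term of $i$, so these triples weigh at least $3/4$ together. Over all $j$ and $\ell$, the total weight is at least
$$\tfrac34N(\log_4N-T).\tag{4}$$

*Charging.* For a triple $(i,j,\ell)$ with arc $a$, the hypothesis gives an arc $u\in S_i$ on $P_j$ after $a$. Charge the triple to the pair $(i,u)$. We have $\tau_j(u)\ge\tau_j(a)\ge\tau_i(a)$ and $\ell_j(u)\ge\ell+1\ge\ell_i(a)$. Define the offsets
$$\alpha_1=\tau_j(u)-\tau_i(a)\ge0,\qquad\alpha_2=\ell_j(u)-\ell_i(a)\ge0,\qquad\alpha_3=\ell_j(u)-\ell\ge1.$$
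The weight of the triple is
$$4^{-\alpha_1}2^{-\alpha_2-\alpha_3}\cdot4^{\tau_j(u)+\ell_j(u)}/N.$$

Fix $i$, $u$ and the three offsets, and consider the triples with these data. Each $j$ occurs at most once, because $\alpha_3$ determines $\ell$. As $a$ runs along $P_i$, the points $(\tau_i(a),\ell_i(a))$ are totally ordered coordinatewise. The points $(\tau_j(u),\ell_j(u))$ of our triples are translates of such points by $(\alpha_1,\alpha_2)$, so they are totally ordered too. Let $j^*$ give the largest. By (3),
$$\frac1N\sum_j4^{\tau_j(u)+\ell_j(u)}\le\Pi_{\ell_{j^*}(u)}\big(u,\tau_{j^*}(u)\big)<4.$$

Summing over the offsets, the pair $(i,u)$ is charged at most $4\cdot\frac43\cdot2\cdot1=\frac{32}3$. There are at most $rN$ such pairs. Comparing with (4) gives $\log_4N-T\le128r/9\le15r$. ∎

**Theorem 4.** *On networks of size at most $m$ with arbitrary costs, the subsidy of IRM is at most*
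$$8km/d+d+32d^3\sqrt m=O(km/\log m).$$

*Proof.* The fees sum to at most $8km/d$. At each price $\sum_i\theta_i\le d$, because all $\theta_i$ vanish when there are more than $d$ holders. Also, $\lambda_i>0$ only if $\kappa_i<2d$. So it suffices to show that the number $X$ of intermediaries with $\kappa_i<2d$ is at most $32d^3\sqrt m$.

For each of them, fix a set $E_i$ attaining $\kappa_i$, and put $\gamma_i=\beta_i(t-E_i)\in(0,1]$. Call $h\ne i$ a *close rival* of $i$ if $\beta_h(t-E_i)>\gamma_i-1/(2d)$. Each close rival contributes more than $1/(2d)$ to $\kappa_i$, so $i$ has fewer than $4d^2$ of them.

Split $(0,1]$ into $4d$ equal half-open intervals, and keep the intermediaries whose $\gamma_i$ lies in the most popular one. Join two of them if either is a close rival of the other. This graph has average degree at most $8d^2-2$. By Turán's bound, it has an independent set $J$ of size $N\ge X/(32d^3)$.

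For $i\in J$, let $P_i$ be a cheapest chain in $t-E_i$ to her best customer, preceded by a common dummy arc into $s$. Let $S_i$ consist of $E_i$ and the last arc of $P_i$, so $|S_i|\le2d$.

For an arc $a$ of $P_i$ with tail $v$, define its *delay* as the cost of $P_i$ up to and including $v$, minus the cost of a cheapest such route to $v$ in $t$. The dummy arc has delay $0$. Delays are nondecreasing along $P_i$ by the triangle inequality, and the last one is $\beta_i(t)-\gamma_i\le1$. Put $\tau_i(a)=\lfloor4d\cdot\text{delay}\rfloor\le4d$.

We check the hypothesis of Lemma 3. For $i=j$, the last arc of $P_i$ serves. Let $i\ne j$ and $\tau_i(a)\le\tau_j(a)$, and suppose that $E_i$ contains no arc of $P_j$ after $a$. Follow $P_i$ through $a$ and then continue along $P_j$. This walk survives in $t-E_i$, and its cost is less than that of $P_j$ plus $1/(4d)$. Costs are nonnegative, so the walk contains a chain that costs no more. Hence
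$$\beta_j(t-E_i)>\gamma_j-\tfrac1{4d}>\gamma_i-\tfrac1{2d}.$$
This makes $j$ a close rival of $i$, contrary to the choice of $J$.

Lemma 3 with $T=4d$ and $r=2d$ now gives $N\le4^{34d}\le\sqrt m$. ∎

The better of IRM and the flat mechanism therefore has subsidy $O(\min\{m,km/\log m\})$.

## 5 Lower Bounds on the Subsidy

In this section all costs are zero and all buyers have value $1$. Fix an IR and $\rho$-efficient mechanism with subsidy $D$. For a set $C$ of intermediaries, let $U_t(C)$ be the total utility of $C$ and all its customers. Then $0\le U_t(C)\le1+D$. If this cartel is resisted and obtains $t'$ by deleting links, then $U_t(C)\ge U_{t'}(C)$.

We first iterate the example at the end of Section 3. The *block* $Z_1$ is one intermediary with one customer. For $q\ge2$, the root of $Z_q$ links to two intermediaries $e$ and $e'$. Intermediary $e$ links to a new intermediary $o$ with one customer, and $e'$ links to the root of $Z_{q-1}$. So $Z_q$ has $4q-3$ intermediaries.

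**Lemma 4.** *Suppose that the mechanism resists $k$-cartels on trees and that $4q-2\le k$. If all buyers of a tree $t$ in its domain lie in one copy of $Z_q$, then $U_t(Z_q)\ge q\rho$.*

*Proof.* The case $q=1$ is Lemma 1. For $q\ge2$, intermediary $e'$ can cut off $Z_{q-1}$, so $U_t(\{e',o\})\ge\rho$ by Lemma 1. Intermediary $e$ can cut off $o$, so $U_t(\{e\}\cup Z_{q-1})\ge(q-1)\rho$ by induction. The two cartels are disjoint. ∎

**Theorem 5.** *If the mechanism resists connected cartels on all networks of size at most $m$, then $1+D\ge\rho m/8$.*

*Proof.* At each step of the construction of $Z_q$, add two intermediaries with no outgoing links. The first receives links from $e'$ and $o$. The second receives links from $e$ and from the root of $Z_{q-1}$. Adding them to the respective cartels in Lemma 4 makes both cartels connected. It keeps them disjoint and creates no new trading chain, so the same induction applies. With a link from $s$ to its root, the block has size $8q-7$. Take $q=\lceil m/8\rceil$. ∎

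Small cartels need a different argument, since each can cut only a few branches. We follow a sequence of bribes, each of which leads to a profile where the next one is possible. A random choice of tree lets us add up these sequences for many blocks at once.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge2$ and all sufficiently large $m$. If an IR and $\rho$-efficient mechanism resists $k$-cartels on trees of size at most $m$, then its subsidy satisfies*
$$1+D\ge c\,\rho\,\min\{m,\ km/\log m\}.$$

*Proof.* Let $q=\lfloor(\min\{k,\log m\}+2)/4\rfloor$ and $\mu=3/2$. Then $4q-2\le\min\{k,\log m\}\le8q$. Let $h^*$ be the largest integer with
$$M:=\mu^{h^*}\le\frac{m}{1200\log m}.$$

*The trees.* Take a complete binary tree of height $h^*$. Replace each node of height $h$ by a path of $n_h=\lceil4\mu^h\rceil$ intermediaries, called its *stem*. The end of a stem links to the starts of its children's stems or, if $h=0$, to its own copy of $Z_q$. The seller links to the top stem.

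To *cut* at a stem vertex is to delete all its outgoing links. A *state* is a profile obtained by such cuts, and a block is *live* if it is still reachable.

*Scores.* In a state $t$ of size at most $m$, give each stem vertex $u$ and each live block $Z$ the scores
$$v_t(u)=\frac{U_t(\{u\})}{q\rho},\qquad v_t(Z)=\min\Big\{1,\frac{U_t(Z)}{q\rho}\Big\}.$$
In larger states, where the mechanism need not be defined, give stem vertices score $0$ and live blocks score $1$. Absent objects have score $0$. The scores have two properties.

(a) If $Z$ is the only live block, then $v_t(Z)=1$.

(b) If cutting at $u$ turns $t$ into $t'$ and $Z$ is live in $t'$, then $v_t(Z)+v_t(u)\ge v_{t'}(Z)$.

Both are immediate if $t$ has size above $m$. Otherwise (a) is Lemma 4, and (b) follows from resistance to the cartel $Z\cup\{u\}$ with its customers.

*Random shapes.* We define two distributions on the subtree of a node of height $h$. In both, the node's own stem is intact, and for $h=0$ nothing is cut.

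- In the *reduced* shape $\mathsf R_h$, a uniformly random child has shape $\mathsf R_{h-1}$, and the other child's stem is cut at a uniformly random vertex. Exactly one block $Z^*$ of the subtree is live.
- The *full* shape $\mathsf F_h$ is $\mathsf R_h$ with probability $1/4$. Otherwise the two children independently have shape $\mathsf F_{h-1}$.

Let $V(x)$ be the total score in the subtree of node $x$, excluding the stem of $x$. Fix the state outside this subtree in any way that keeps $x$ reachable. We claim that, if $x$ has height $h$,
$$\mathbb E_{\mathsf F_h}V(x)\ge\mu^h\,\mathbb E_{\mathsf R_h}v(Z^*).\tag{5}$$

For $h=0$ this is an equality. For $h\ge1$, let $x_1,x_2$ be the children of $x$, and let $\sigma$ be the total score of the stem of $x_2$. We use two-letter subscripts for independent shapes of the two children, with $\mathsf X$ denoting a uniformly cut stem.

The induction hypothesis, applied conditionally on the shape of $x_2$, gives
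$$\mathbb E_{\mathsf{FF}}V(x_1)\ge\mu^{h-1}\,\mathbb E_{\mathsf{RF}}v(Z^*).$$
A full shape is drawn from the reduced distribution with probability at least $1/4$, and scores are nonnegative. Hence
$$\mathbb E_{\mathsf{FF}}\,\sigma\ge\tfrac14\mathbb E_{\mathsf{RF}}\,\sigma\ge\mu^{h-1}\,\mathbb E_{\mathsf{RF}}\,\sigma/n_{h-1}.$$
Averaging (b) over the vertices of the stem of $x_2$ gives
$$\mathbb E_{\mathsf{RF}}\big[v(Z^*)+\sigma/n_{h-1}\big]\ge\mathbb E_{\mathsf{RX}}v(Z^*).$$
Together, these three inequalities yield
$$\mathbb E_{\mathsf{FF}}[V(x_1)+\sigma]\ge\mu^{h-1}\,\mathbb E_{\mathsf{RX}}v(Z^*).$$
Adding the same inequality with the children exchanged gives $\mathbb E_{\mathsf{FF}}V(x)\ge2\mu^{h-1}\mathbb E_{\mathsf R_h}v(Z^*)$. The case $\mathsf{FF}$ has probability $3/4$ under $\mathsf F_h$, and (5) follows.

*The size constraint.* Draw the whole state from $\mathsf F_{h^*}$. By (5) and (a), its expected total score is at least $M$. Let $S$ be its size and $L$ its number of live blocks. The total score is at most $(1+D)/(q\rho)$ if $S\le m$, and it equals $L$ otherwise. Therefore
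$$M\le\frac{1+D}{q\rho}+\frac{\mathbb E[LS]}m.\tag{6}$$

Let $Y_r$ be the number of nodes at depth $r$ at which a full shape is sampled. This is a branching process with two offspring with probability $3/4$ and none otherwise. So $Y_r$ has mean $\mu^r$ and variance $\mu^r(\mu^r-1)$, and $\|Y_r\|_2\le\sqrt2\,\mu^r$.

Each such node accounts for its own stem and, if it is reduced or has height $0$, for everything below it. At height $h$, this is at most one live block and at most $n_h+2\sum_{j<h}n_j\le25\mu^h$ stem vertices. Hence
$$\|L\|_2\le3\sqrt2\,M,\qquad\|S\|_2\le\sqrt2\,M\big(25(h^*+1)+3(4q-3)\big).$$
We have $h^*+1\le3\log m$ and $4q-3\le\log m$. By Cauchy–Schwarz,
$$\mathbb E[LS]\le600M^2\log m\le mM/2.$$
Now (6) gives $1+D\ge q\rho M/2$. Since $M\ge m/(1800\log m)$ and $q\ge\min\{k,\log m\}/8$, the theorem follows. ∎

Taking $\rho=1$ in Theorems 5 and 6 completes the table in Section 1. Taking $D=0$ gives the following consequence.

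**Corollary 1.** *An IR mechanism without a subsidy that resists $2$-cartels on trees of size at most $m$ guarantees only an $O((\log m)/m)$ fraction of the optimal welfare, even if it is randomized.*

## 6 Conclusions

The rewards of CSM are not needed for individual incentives, but on trees they are exactly what a revenue-maximizing efficient seller pays to stop connected cartels. For cartels in arbitrary positions, the cost changes sharply between one intermediary and two. The first case needs no subsidy. The second needs $\Theta(m/\log m)$, and neither cycles nor transaction costs change this order.

Several questions remain. IRM uses the bounds on values and on network size, has large constants, and takes quasi-polynomial time if evaluated directly. It would be useful to have a polynomial-time version whose subsidy scales with the realized welfare. Our bounds count links, so for dense networks with $n$ intermediaries the subsidy against pairs is only located between $\Omega(n/\log n)$ and $n$. Finally, the trees in Theorem 6 are deep, and shallow networks may be much cheaper to protect.
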